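# The NP-hard problem of maximizing a smooth, separately strongly convex symmetric statistic or U-statistic over random interval data is solvable in polynomial time on average

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the largest value of a statistic over $n$ observations known only up to intervals. For the sample variance this problem is NP-hard, but Rada, Černý and Sokol showed that it takes almost linear time on average. Their method needs the observations to interact through one number, the mean. We show that polynomial average time needs no such summary.

Let the data lie in $[0,1]$. Let the statistic be strongly convex in each observation, with mixed derivatives up to order three as small as those of a U-statistic, up to a constant $K$. Let it be either symmetric, in which case we only need to evaluate it, or a weighted U-statistic of fixed order. If the centers of the intervals are independent with densities at most $L$, then the exact maximum can be computed with $O(n^{C(KL)^2})$ operations on average, for arbitrary radii. The algorithm is deterministic and correct on every input. It also lists all choices of endpoints that no single switch improves, and for this task the exponent has the optimal order in $L$.

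## 1 Introduction and motivation

### 1.1 Problem formulation

Let $\mathbf x_i=[c_i-r_i,c_i+r_i]\subseteq[0,1]$, $i=1,\dots,n$, be intervals with centers $c_i$ and radii $r_i>0$. For a statistic $\Phi$ we study the problem
$$\max\ \Phi(x)\quad\text{s.t.}\quad x_i\in\mathbf x_i,\ \ i=1,\dots,n. \tag{1}$$

When $\Phi$ is the sample variance, Ferson et al. [8] proved that (1) is NP-hard and gave an exact algorithm. Rada, Černý and Sokol [16] proved that a version of it takes time $O(n^{1+\epsilon})$ on average. The algorithm sweeps through the possible values of the mean, which determines the best endpoint of almost every interval. A general statistic offers no such quantity to sweep through.

**Definition 1.** A function $\Phi\in C^3([0,1]^n)$ is *admissible with constant* $K\ge1$ if, for all distinct $i,j,k$,
$$\partial_i^2\Phi\ge1,\qquad |\partial_i\partial_j\Phi|\le\frac Kn,\qquad |\partial_i^2\partial_j\Phi|\le\frac Kn,\qquad|\partial_i\partial_j\partial_k\Phi|\le\frac K{n^2}, \tag{2}$$
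and at least one of the following holds.

* **(S)** $\Phi$ is invariant under permutations of its arguments.
* **(U)** $\Phi$ is a *weighted U-statistic* of order $p\ge2$, that is,
$$\Phi(x)=\binom{n-1}{p-1}^{-1}\sum_{|I|=p}\psi_I(x_I).$$
Each $p$-set $I$ may have its own $C^3$ kernel $\psi_I$. We require $\partial_i^2\psi_I\ge1$ for $i\in I$, and that the partial derivatives of $\psi_I$ of orders one to three be at most $B$ in absolute value, where $Bp^2\le K$.

Condition (U) implies (2). The normalization is that of $n$ times an ordinary statistic. For example, $n$ times the sample variance is admissible with $K=2$.

Since $\Phi$ is convex in each variable, the maximum in (1) is attained at a vertex of the box. We call a vertex *stable* if moving one coordinate to the opposite endpoint never increases $\Phi$. Every maximizing vertex is stable.

Time means the number of arithmetic operations and comparisons on reals, and of exact evaluations of $\Phi$ or, in case (U), of the kernels.

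### 1.2 Summary of results

**An exact algorithm.** We give a deterministic algorithm that lists all stable vertices of an admissible statistic. For a fixed value of its parameter $q$, it works in time
$$O\big(n^{O(q^2)}\,2^{O(\omega)}\big).$$
Here $\omega$ measures how many observations can be nearly indifferent between their endpoints at the same time (Theorem 1).

**Polynomial behavior on average.** Let the centers be independent with densities at most $L$, and let the radii be arbitrary. For a suitable $q=O(KL)$ we prove that $\omega$ has a sufficiently thin exponential tail (Theorem 2). Consequently, with an absolute constant $C$:

1. problem (1) is solved exactly in expected time $O(n^{C(KL)^2})$;
2. the same bound holds for the expected number of stable vertices, and for listing them.

**Limits.** The expected number of stable vertices can be $n^{\Omega(L^2)}$ with $K$ fixed. If both (S) and (U) are dropped, exponentially many evaluations of $\Phi$ can be necessary. Both facts are proved in Section 4.

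### 1.3 Motivation from statistics

When data are rounded, bracketed or censored, (1) is the sharp upper bound on the value that the statistic would take on the exact data; see [13, 14]. After rescaling, and for large $n$, the following statistics are admissible with $K$ independent of $n$.

* Every U-statistic with a symmetric $C^3$ kernel whose second derivative in each argument is positive. One example is the smoothed Gini mean difference, with kernel $\sqrt{\tau^2+(x-y)^2}$ and fixed $\tau>0$.
* The dispersion $\min_\theta\sum_i\ell(x_i-\theta)$, for every $C^3$ loss with $\ell''>0$ and $\ell'(0)=0$.
* The Theil index and the squared coefficient of variation, for data in a fixed compact subset of $(0,\infty)$.
* Every quadratic form with diagonal entries between two positive constants and off-diagonal entries $O(1/n)$, whatever its rank and signature. This includes the variogram-type sums $\frac1n\sum w_{ij}(x_i-x_j)^2$ with symmetric weights in $[0,1]$ and row sums $\Omega(n)$.

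### 1.4 Related work

The closest result is [16]. Other exact methods assume that the intervals overlap little [3, 8, 14], or that the objective is a quadratic form of fixed rank [10]. We use neither assumption.

Beier and Vöcking [4] linked smoothed polynomial complexity of binary linear problems to pseudopolynomial solvability. Our class contains Max-Cut in the worst case (Section 4.1), so that route is closed. Dey, Dubey and Molinaro [7] solve random integer programs with a fixed number of constraints, where a multiplier of fixed dimension plays the role of the mean. Angel et al. [1] find one locally maximal cut of a complete graph in polynomial time when all edge weights are perturbed.

Dense problems are known to have good *approximation* schemes [2, 9, 11]. We borrow exhaustive sampling from Arora, Karger and Karpinski [2], and the underlying estimate is Maurey's empirical method [15]. Our starting point, a small net for the gradient, is a form of the low-complexity condition of Chatterjee and Dembo [5]. The probabilistic proof combines a leave-out argument with sample compression [12].

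The new step is to repeat the sampling at every Hamming scale with a branching factor independent of $n$. We then show that randomness of the centers keeps all branches under control, including the wrong ones.

## 2 The algorithm

For $s\in\{\pm1\}^n$ let $x(s)$ be the vertex with coordinates $c_i+s_ir_i$. We write $\operatorname{dist}$ for the Hamming distance and $x[j\leftarrow v]$ for $x$ with its $j$th entry replaced by $v$. We put $\operatorname{sgn}0=1$. Define the scaled slope
$$G_i(c,x)=\frac nK\cdot\frac{\Phi(x[i\leftarrow c+r_i])-\Phi(x[i\leftarrow c-r_i])}{2r_i},\qquad g_i(s)=G_i(c_i,x(s)).$$
The function $G_i$ does not depend on $x_i$, and it is an average of $\frac nK\partial_i\Phi$. Hence (2) gives, for $j\ne k$,
$$|\partial_{x_j}G_i|\le1,\qquad|\partial_{x_j}\partial_{x_k}G_i|\le\frac1n,\qquad\partial_cG_i\ge\frac nK,\qquad|\partial_c\partial_{x_j}G_i|\le1. \tag{3}$$
In particular, $\|g(s)-g(s')\|_\infty\le\operatorname{dist}(s,s')$. If $x$ and $z$ differ only on a set $T$, then changing the coordinates one at a time shows that
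$$\Big|G_i(c,x)-G_i(c,z)-\sum_{j\in T}\big(G_i(c,z[j\leftarrow x_j])-G_i(c,z)\big)\Big|\le\frac{|T|^2}{2n}. \tag{4}$$

Let $\delta_j(s)$ be the change of the vector $g(s)$ caused by switching $s_j$, and put $\delta_0=0$. Further, let
$$E(u)=\{s: s_ig_i(s)\ge-u\text{ for all }i\},\qquad N(y,t)=\#\{i:|y_i|\le t\}.$$
The stable vertices correspond to $E(0)$.

The algorithm has one parameter, a power of two $q\ge\max(2^{12},K)$. We set
$$m=q^2,\qquad M=2^{10},\qquad\lambda=q/M,\qquad\eta=q^{-8},\qquad k_0=2q^{24}.$$
Instances with $n<k_0$ are solved by enumeration, so we assume $n\ge k_0$. Let $d_0$ be the largest power of two not exceeding $n/q^6$. Then
$$\eta n\le \frac{d_0}{2q},\qquad\sum_{j\le\eta n}\binom nj\le2^{d_0}. \tag{5}$$
The symbol $C_q$ denotes constants depending only on $q$. Constants hidden in exponents are absolute.

Conditions (S) and (U) enter only through the next lemma, which is proved in Section 2.2.

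**Lemma 1 (sketch).** *In time $C_qn^{O(q)}$ one can compute a family $\mathcal Y$ of at most $C_qn^{2q}$ vectors with these properties.*

*(a) For every $s$, some $y\in\mathcal Y$ satisfies $|y_i-g_i(s)|\le\eta n$ for all but at most $\eta n$ indices $i$.*

*(b) The family is indexed by a set that does not depend on the intervals. In each member, $y_i$ is a function of $(c_i,r_i)$ alone, with derivative at least $n/K$ in $c_i$.*

**Definition 2.** A power of two $b\ge1$ is *regular* if $N(y,b/\lambda)\le b$ for the following vectors $y$:

* **(R1)** every $y\in\mathcal Y$;
* **(R2)** provided that $b\le qd_0$, every
$$y=g(s)+\frac dl\sum_{a=1}^l\delta_{j_a}(s)$$
with $s\in E(3Mb)$, integers $1\le d\le Mb$ and $0\le l\le m$, and $j_a\in\{0,\dots,n\}$. For $l=0$ this means $y=g(s)$.

Every $b\ge n$ is regular. Let $\omega\ge1$ be the least power of two such that all powers of two $b\ge\omega$ are regular.

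**Theorem 1 (properties of Algorithm 1).** *Let $\Phi$ be admissible with constant $K$. On every input:*

*(a) Algorithm 1 lists all stable vertices, and hence solves (1).*

*(b) It works in time $C_q\,n^{O(q^2)}\,2^{16M\omega}$.*

The number $\omega$ takes the place of the clique number in [16]. The algorithm does not need to know it.

### 2.1 Idea of the algorithm

Suppose that a stable vector $s^\star$ lies within distance $d$ of a known vector $s$. Then each $g_i(s^\star)$ is known up to an error $d$. For random data, about $KLd$ coordinates have a slope that small. Fixing all the others, as in [8], therefore makes no progress when $KL$ is large.

Instead we guess a sample of $q^2$ coordinates on which $s$ and $s^\star$ differ. The typical error drops to $d/q$, and the estimated slopes give only about $KLd/q$ wrong signs. So the radius can be halved.

There are $n^{O(q^2)}$ guesses, too many to keep in each of $\log n$ rounds. We show that $2^{O(q^2)}$ representatives suffice. A test certifies every halving, and an enumeration finishes the work when the test fails.

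### 2.2 The sketch

*Proof of Lemma 1.* **Case (S).** Split $\{1,\dots,n\}$ into $k_0$ consecutive blocks of size at most $\lceil n/k_0\rceil$. For every $z\in\{0,1/k_0,\dots,1\}^n$ that is constant on the blocks, put the vector $(G_i(c_i,z))_i$ into $\mathcal Y$. Property (b) follows from (3).

Given $x=x(s)$, sort it, replace each entry by the first one in its block, and round down to the grid. This gives such a $z$ within $\ell_1$-distance $3n/k_0$ of a permutation of $x$. After $x_i$ and $z_i$ are deleted, the remaining entries can still be matched at total cost at most $3n/k_0+1$. By symmetry and (3), $|G_i(c_i,x)-G_i(c_i,z)|\le4n/k_0\le\eta n$ for every $i$.

**Case (U).** Let $I$ be a $(p-1)$-set and $v\in[0,1]^I$. If $i\notin I$, let $\gamma_i(I,v)$ be the divided difference of $\psi_{I\cup\{i\}}(\cdot,v)$ over $\mathbf x_i$. If $i\in I$, put $\gamma_i(I,v)=c_i$. Then $|\gamma_i|\le B$, and $\gamma_i$ has derivative at least $1$ in $c_i$.

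We use two-point sampling [6]. Number the $H=\binom n{p-1}$ sets by the residues modulo $H$, and fix a prime $P\in[k_0H,2k_0H]$. For $\alpha,\beta\in\{0,\dots,P-1\}$ and $a=1,\dots,k_0$, let $I_a$ be the set numbered by $(\alpha+a\beta)\bmod P$. For all $\alpha,\beta$ and all $v_a\in\{0,1/k_0,\dots,1\}^{I_a}$, put into $\mathcal Y$ the vector
$$y_i=\frac n{Kk_0}\sum_{a=1}^{k_0}\gamma_i(I_a,v_a).$$
Since $p\le q$, the bounds on size and time hold, and so does (b).

Given $x=x(s)$, choose $\alpha,\beta$ at random and let $v_a$ be $x_{I_a}$ rounded to the grid. The sets $I_a$ are pairwise independent, and each is within total variation $1/k_0$ of uniform. As an estimate of $\frac Kng_i(s)$, the quantity $\frac Kny_i$ has variance at most $B^2/k_0$. Its bias is at most
$$2Bp/n+2B/k_0+Bp/k_0\le5Bp/k_0.$$
Hence $\mathsf E(y_i-g_i(s))^2\le2n^2/k_0=\eta^3n^2$. Some choice of $\alpha,\beta$ therefore has $\sum_i(y_i-g_i(s))^2\le\eta^3n^3$, which gives (a). ∎

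We will use (a) in the following form.

> (∗) For every $s^\star\in E(u)$ there is $y\in\mathcal Y$ such that $\operatorname{sgn}y$ and $s^\star$ differ only on $\{i:|y_i|\le u+\eta n\}$ and in at most $\eta n$ further coordinates.

### 2.3 Halving the radius

To *repair* a vector $s$ at radius $d$, switch all coordinates with $s_ig_i(s)<-2d$. If there are more than $d$ of them, discard $s$ instead.

**Lemma 2.** *A repaired vector lies in $E(3d)$. If $s^\star\in E(d)$ and $\operatorname{dist}(s,s^\star)\le d$, then $s$ is not discarded, and its repair is also within distance $d$ of $s^\star$.*

*Proof.* At most $d$ switches change each slope by at most $d$, which gives the first claim. If $s_ig_i(s)<-2d$, then $s_ig_i(s^\star)<-d$, so $s_i^\star\ne s_i$. Thus every switch moves $s$ towards $s^\star$. ∎

A *node* is a pair $(s,d)$, where $d\le d_0$ is a power of two and $s\in E(3d)$. Its *targets* are the vectors of $E(d/2q)$ within distance $d$ of $s$. Put
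$$F=\{i:s_ig_i(s)\le2d\}.$$
A target can differ from $s$ only on $F$. Also, $|g_i(s)|\le3d$ on $F$.

Let $\Sigma$ consist of $F$ and of $d$ dummy symbols, for which $\delta_j=0$. For a word $J$ over $\Sigma$ of length $l\le m$ define
$$y^J=g(s)+\frac dl\sum_{j\in J}\delta_j(s),\qquad\sigma_l=\frac d{\sqrt l},$$
with $y^\emptyset=g(s)$ and $\sigma_0=d$. Using the function $\varphi_\sigma(v)=\sigma^2/(\sigma^2+v^2)$, put
$$\Omega(J)=\sum_{i\in F}\varphi_{\sigma_l}(y_i^J).$$
The node *passes* if $\Omega(J)\le q\sigma_l/64$ for all words $J$ of all lengths $0\le l\le m$.

Let $s^J$ equal $\operatorname{sgn}y^J$ on $F$ and $s$ elsewhere. Finally, define weights
$$w_j^J=\varphi_{\sigma_l}\big(\max(0,s_jy_j^J)\big)\ \ (j\in F),\qquad w^J_j=1\ \ (j\text{ dummy}),\qquad W^J=\sum_{j\in\Sigma}w_j^J.$$

**Lemma 3.** *Let the node pass and let $s^\star$ be a target. Let $T$ be the set on which $s$ and $s^\star$ differ, padded by dummies to a set $T^+$ of size $d$. If $J$ is a uniformly random word of length $l\le m$ over $T^+$, then*

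*(a) $\mathsf E\operatorname{dist}(s^J,s^\star)\le d/16$ for $l=m$;*

*(b) $\mathsf EW^J\le2d+q\sigma_l$;*

*(c) $\mathsf E\log(1/w_j^J)\le\log5$ for every $j\in T^+$.*

*Proof.* Let $l=0$. Then $|F|\le10\,\Omega(\emptyset)\le qd$, which gives (b). The definition of $F$ gives (c).

Let $l\ge1$ and write $\sigma=\sigma_l$. Each $y_i^J$ has variance at most $\sigma^2$, and the mean of $y^J$ is $\bar y=g(s)+\sum_{j\in T}\delta_j(s)$. By (4), $\|\bar y-g(s^\star)\|_\infty\le d^2/2n\le d/2q$. Hence
$$s_i^\star\bar y_i\ge-d/q\ge-\sigma\quad\text{for all }i. \tag{6}$$

If $s_i^\star\bar y_i>0$, Cantelli's inequality gives $\Pr[s_i^\star y_i^J\le0]\le\varphi_\sigma(\bar y_i)$. Otherwise $\varphi_\sigma(\bar y_i)\ge1/2$ by (6). In both cases the probability is at most $2\varphi_\sigma(\bar y_i)$. By Jensen's inequality,
$$\mathsf E\varphi_\sigma(y_i^J)\ge\frac{\sigma^2}{2\sigma^2+\bar y_i^2}\ge\frac12\varphi_\sigma(\bar y_i).$$
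Thus $Z=\#\{i\in F:s_i^\star y_i^J\le0\}$ satisfies
$$\mathsf EZ\le4\,\mathsf E\Omega(J)\le q\sigma/16.$$

Since $\operatorname{dist}(s^J,s^\star)\le Z$ and $q\sigma_m=d$, we get (a). Since $W^J\le d+|T|+Z+\Omega(J)$, we get (b).

For $j\in T$, (6) says that $s_j\bar y_j\le\sigma$. Hence $\mathsf E\max(0,s_jy_j^J)^2\le4\sigma^2$, and (c) follows from Jensen's inequality. For dummies, (c) is trivial. ∎

**Procedure Split.** Define a probability distribution $\nu$ on words of length $m$ as follows: after a prefix $J$, the next symbol is $j$ with probability $w_j^J/W^J$. Initially all words are unmarked.

As long as possible, find a word $J$ such that the unmarked words $J'$ with $\operatorname{dist}(s^J,s^{J'})\le d/4$ have total $\nu$-probability at least $2^{-12m}$. Output $s^J$ and mark those words.

**Lemma 4.** *At a node that passes, Split takes time $n^{O(m)}$ and outputs at most $2^{12m}$ vectors. Every target is within distance $d/2$ of one of them.*

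*Proof.* Every output marks new probability mass of at least $2^{-12m}$. This bounds the number of outputs and the time.

Fix a target, and let $\mu$ be the uniform distribution on words of length $m$ over $T^+$. By the chain rule for relative entropy, Lemma 3(b,c) and concavity of the logarithm,
$$\mathrm{KL}(\mu\|\nu)\le\sum_{l=0}^{m-1}\Big(\log5+\log\big(2+q\sigma_l/d\big)\Big)\le m\log25.$$
Here we used that the average of $q\sigma_l/d$ over $0\le l<m$ is at most $q(1+2q)/m\le3$.

Call $J$ *good* if $\operatorname{dist}(s^J,s^\star)\le d/8$. By Lemma 3(a), the set $\mathcal G$ of good words has $\mu(\mathcal G)\ge1/2$. The data-processing inequality gives
$$\mathrm{KL}(\mu\|\nu)\ge\mu(\mathcal G)\log\frac1{\nu(\mathcal G)}-\log2.$$
Therefore $\nu(\mathcal G)\ge\frac14\,625^{-m}\ge2^{-12m}$.

Any two good words give vectors within distance $d/4$ of each other. So Split cannot stop while all good words are unmarked. Once one of them is marked, some output is within distance $d/4+d/8$ of $s^\star$. ∎

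**Procedure Finish.** For every word $J$ of length $m$ with $W^J\le5d$, list the sets $T\subseteq F$ with $\prod_{j\in T}w_j^J\ge2^{-8d}$. For each of them output $s$ with the coordinates in $T$ switched.

**Lemma 5.** *At a node that passes, Finish outputs every target and takes time $n^{O(m)}2^{16d}$.*

*Proof.* For a target, Lemma 3(b,c) gives
$$\mathsf E\Big[W^J+\sum_{j\in T}\log(1/w_j^J)\Big]\le3d+d\log5\le5d.$$
So some word $J$ lists its set $T$.

For each word used, $\sum_{T\subseteq F}\prod_{j\in T}w_j^J\le e^{W^J}\le2^{8d}$. Hence at most $2^{16d}$ sets qualify. They form a family closed under taking subsets, so backtracking lists them with polynomial overhead. ∎

**Lemma 6.** *Every node with $d\ge M\omega$ passes.*

*Proof.* Let $d/q\le t\le8d$, and let $b$ be the power of two in $[\lambda t,2\lambda t)$. Then $b\ge d/M\ge\omega$ and $b\le qd_0$. So (R2) applies to each $y^J$ and gives $N(y^J,t)\le2\lambda t$.

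On $F$ we have $|y_i^J|\le4d$. Grouping the coordinates by dyadic size, we obtain
$$\Omega(J)\le\sum_{a\ge0,\ 2^a\sigma_l\le8d}4^{1-a}N(y^J,2^a\sigma_l)\le16\lambda\sigma_l=q\sigma_l/64.\qquad∎$$

### 2.4 The complete algorithm

**Algorithm 1.**

1. Compute $\mathcal Y$ and put $d:=d_0$. Let $\mathcal L$ consist of the repairs at radius $d_0$ of the vectors $\operatorname{sgn}y$, $y\in\mathcal Y$.
2. If $N(y,d_0/q)>d_0/2$ for some $y\in\mathcal Y$, or if some node $(s,d_0)$ with $s\in\mathcal L$ fails to pass, do the following and go to Step 5. For each $y\in\mathcal Y$, generate all vectors that differ from $\operatorname{sgn}y$ on a subset of $\{i:|y_i|\le d_0/q\}$ and in at most $\eta n$ further coordinates.
3. While $d>1$, apply Split to all nodes $(s,d)$ with $s\in\mathcal L$, and let $\mathcal L'$ consist of the repairs of the outputs at radius $d/2$. If all nodes $(s',d/2)$ with $s'\in\mathcal L'$ pass, put $\mathcal L:=\mathcal L'$ and $d:=d/2$. Otherwise leave the loop.
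4. Generate the outputs of Finish at all nodes $(s,d)$ with $s\in\mathcal L$.
5. Return the stable vectors among those generated, and the largest value of $\Phi$ on them.

*Proof of Theorem 1.* (a) *Correctness.* If the enumeration in Step 2 is carried out, it covers $E(0)$ by (∗) and (5). Otherwise the following invariant holds throughout Step 3:
$$\text{every vector of }E(d/2q)\text{ is within distance }d\text{ of a member of }\mathcal L. \tag{7}$$
At the start it follows from (∗), (5), the test in Step 2 and Lemma 2. It is preserved by Lemmas 4 and 2. By Lemma 5, Step 4 generates all of $E(0)$.

(b) *Complexity.* There are at most $\log_2n$ rounds, so every list has at most
$$N_0=|\mathcal Y|\,n^{12m}$$
members. Testing and splitting a node takes time $n^{O(m)}$.

If $d_0\ge M\omega$, then (R1) and Lemma 6 show that Step 2 enumerates nothing. If $d_0<M\omega$, then $N(y,d_0/q)\le N(y,\omega/\lambda)\le\omega$. By (5), Step 2 then generates at most $|\mathcal Y|\,2^{\omega+d_0}\le|\mathcal Y|\,2^{(M+1)\omega}$ vectors.

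By Lemma 6, Step 4 is entered with $d\le M\omega$. Lemma 5 completes the bound. ∎

## 3 A probabilistic model

**Assumption 1 (the probabilistic model).** The intervals lie in $[0,1]$, and:

* **(A)** the radii are arbitrary positive numbers, deterministic or random;
* **(B)** given the radii, the centers are independent, and each has a distribution function with Lipschitz constant $L$.

The centers need not be identically distributed. Necessarily $L\ge1$. We put $\kappa=KL$.

**Theorem 2.** *Let $\Phi$ be admissible with constant $K$, let Assumption 1 hold, and let $q\ge2^{19}\kappa$. Then for every power of two $b$,*
$$\Pr[\omega=2b]\le C_q\,n^{O(q^2)}\Big(\frac{2^{18}\kappa}q\Big)^b.$$

**Corollary 1 (main result).** *There is an absolute constant $C$ with the following property. For an admissible statistic with constant $K$ and data satisfying Assumption 1, Algorithm 1 with a suitable $q=O(KL)$ lists all stable vertices and solves (1) in expected time*
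$$O\big(n^{C(KL)^2}\big),$$
*where the leading constant depends only on $K$ and $L$.*

*Proof.* Let $q$ be the least power of two with $q\ge2^{32M+19}\kappa$. By Theorem 2,
$$\mathsf E\,2^{16M\omega}\le2^{16M}+C_qn^{O(q^2)}\sum_b2^{-b}.$$
Now apply Theorem 1. ∎

**Remark 1.** Time $2^{\delta n}$ requires $\omega\ge\delta n/(32M)$ for large $n$. So for any $\delta,A>0$, a sufficiently large constant $q$ makes the probability of such a run at most $e^{-An}$ for all large $n$.

### 3.1 Proof of Theorem 2

Condition (R2) concerns vectors $s$ that depend on all the centers, and a union bound over all $2^n$ of them is useless. We therefore use regularity at the larger scales to confine $s$ to polynomially many small regions.

**Lemma 7.** *Let $u\ge\omega$ be a power of two. There are at most $N_0$ pairs $(s^0,F^0)$, with $|F^0|\le q^7u$, such that every $s\in E(u)$ differs from some $s^0$ in at most $4qu$ coordinates, all of which lie in the corresponding $F^0$.*

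*Proof.* We first cover $E(u)$ by $N_0$ Hamming balls of radius $R=2qu$.

If $R\le d_0$, then the algorithm reaches $d=R$, because $R\ge M\omega$. The cover is given by (7).

If $R>d_0$, then $\eta n\le u$ by (5). By (∗) and (R1), each vector of $E(u)$ is within distance $N(y,2u)+\eta n\le2\lambda u+u\le R$ of some $\operatorname{sgn}y$.

In each ball that meets $E(u)$ choose $s^0\in E(u)$. Any other $s\in E(u)$ in that ball is within distance $4qu$ of $s^0$. If $s_i\ne s_i^0$, then
$$-u\le s_i^0g_i(s^0)\le u+4qu.$$
So we may take $F^0=\{i:|g_i(s^0)|\le8qu\}$.

Put $b'=8\lambda qu$. If $b'\le qd_0$, then (R2) with $l=0$ gives $|F^0|\le b'\le q^7u$. Otherwise $|F^0|\le n<2q^5b'\le q^7u$. ∎

From now on we condition on the radii. We fix $b<n$ and write $t=b/\lambda=Mb/q$. If $\omega=2b$, then $b$ violates (R1) or (R2).

**Violation of (R1).** By Lemma 1(b), the coordinates of each member of $\mathcal Y$ are independent, with densities at most $\kappa/n$. So (R1) fails with probability at most
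$$|\mathcal Y|\binom nb\Big(\frac{2\kappa t}n\Big)^b\le|\mathcal Y|\Big(\frac{2e\kappa}\lambda\Big)^b. \tag{8}$$

It remains to treat (R2), so let $b\le qd_0\le n/q^5$. For a set $S$ of $b$ indices, let $\mathcal B_S$ be the event that $\omega=2b$ and some vector $y$ in (R2) has $|y_i|\le t$ for all $i\in S$. We fix $S$ and bound $\Pr[\mathcal B_S]$ in three steps.

**Step 1: removing the centers in $S$.** For $s\in\{\pm1\}^{S^c}$, let $x^\circ(s)$ have entries $c_j+s_jr_j$ outside $S$ and entries $0$ on $S$. Define
$$X_S=\{s\in\{\pm1\}^{S^c}: s_jG_j(c_j,x^\circ(s))\ge-(3M+1)b\text{ for all }j\notin S\}.$$
This set depends only on the centers outside $S$.

Changing the entries in $S$ changes each slope by at most $b$. Hence $X_S$ contains the restriction of every vector of $E(3Mb)$. Conversely, every $s\in X_S$ extends to a vector of $E(4Mb)$, by setting $s_i=\operatorname{sgn}G_i(c_i,x^\circ(s))$ for $i\in S$.

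Put $D=16Mqb$. If $\omega=2b$, Lemma 7 with $u=4Mb$ shows that the following event occurs.

> $\mathcal A_S$: there are at most $N_0$ pairs $(s^0,F^0)$ on $S^c$, with $|F^0|\le q^8b$, such that every vector of $X_S$ differs from some $s^0$ in at most $D$ coordinates, all in $F^0$.

The event $\mathcal A_S$ depends only on the centers outside $S$. We condition on these centers, assume $\mathcal A_S$, and fix the first such family of pairs in some fixed order.

**Step 2: a short description of $y$.** Suppose that $\mathcal B_S$ occurs, with
$$y=g(s)+\frac dl\sum_{a=1}^l\delta_{j_a}(s).$$
Let $(s^0,F^0)$ be a pair that covers the restriction of $s$, and put $z=x^\circ(s^0)$. Then $x(s)$ differs from $z$ only on $T\cup S$, where $T\subseteq F^0$ and $|T|\le D$.

For $i\in S$, an index $j$ and a sign $e$, define
$$\Delta_i^{j,e}(c)=G_i(c,z[j\leftarrow c_j+er_j])-G_i(c,z).$$
For the dummy index $j=0$ put $\Delta^{j,e}_i=0$. By (3), each of these functions and its derivative in $c$ are at most $1$ in absolute value.

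Since $|T\cup S|\le2D$, inequality (4) gives
$$\Big|g_i(s)-G_i(c_i,z)-\sum_{j\in T\cup S}\Delta_i^{j,s_j}(c_i)\Big|\le\frac{2D^2}n.$$
Likewise, the second bound in (3) shows that the $i$th entry of $\delta_j(s)$ is within $2D/n$ of $\Delta_i^{j,-s_j}(c_i)-\Delta_i^{j,s_j}(c_i)$. Because $d\le D/2$, these two substitutions change $y_i$ by at most $3D^2/n$. This is at most $t$, since $b\le n/q^5$ and $768M\le q^2$.

Next we replace the sums over $T$ and over $S$ by samples. Pad $T$ by dummies to size $D$ and draw $m'=(D/t)^2=256q^4$ symbols from it. The rescaled sample sum has mean squared error at most $D^2/m'=t^2$ in each coordinate. So some sample has Euclidean error at most $t\sqrt b$ on $S$. For the sum over $S$, a sample of size $m$ achieves the same, since $b^2/m\le t^2$.

We conclude that there are words $J_1,J_2,J_3$ of signed indices, of lengths $m'$, $m$ and $l$, for which the functions
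$$Y_i(c)=G_i(c,z)+\frac D{m'}\sum_{(j,e)\in J_1}\Delta_i^{j,e}(c)+\frac bm\sum_{(j,e)\in J_2}\Delta_i^{j,e}(c)+\frac dl\sum_{(j,e)\in J_3}\big(\Delta_i^{j,-e}-\Delta_i^{j,e}\big)(c)$$
satisfy
$$\Big(\sum_{i\in S}Y_i(c_i)^2\Big)^{1/2}\le4t\sqrt b. \tag{9}$$
The indices in $J_1$ lie in $F^0\cup\{0\}$, and those in $J_2$ lie in $S$.

Call $(s^0,F^0,d,J_1,J_2,J_3)$ a *description*. The set of possible descriptions does not depend on the centers in $S$. Its size is at most
$$N_0\cdot Mb\cdot(2q^8b+2)^{m'}(2n+3)^{2m}\le C_q\,n^{O(q^2)}\,2^b. \tag{10}$$
The long word $J_1$ contributes no power of $n$, because it is drawn from the small set $F^0$.

**Step 3: the probability of one description.** Fix a description. At most $2m$ indices of $S$ occur in its words, all of them in $J_2$ or $J_3$. Condition on their centers as well. The functions $Y_i$ are now fixed, and by (3),
$$Y_i'\ge\frac nK-(D+b+2d)\ge\frac nK-3D\ge\frac n{2K}.$$
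The last step uses $3D\le48Mn/q^4\le n/2q$ and $q\ge K$.

Hence, for the remaining $k\ge b-2m$ indices of $S$, the variables $Y_i(c_i)$ are independent, with densities at most $2\kappa/n$. A ball of radius $\sqrt b$ in $\mathbb R^k$ has volume at most
$$\int_{\mathbb R^k}e^{(b-|v|^2)/2}\,dv\le(2\pi e)^{b/2}.$$
Since $8\kappa t\ge1/\lambda$, the probability of (9) is at most
$$\Big(\frac{8\kappa t}n\Big)^k(2\pi e)^{b/2}\le(\lambda n)^{2m}\Big(\frac{34\kappa t}n\Big)^b.$$

Multiply this by (10), and sum over the at most $(en/b)^b$ sets $S$. The result is
$$\sum_S\Pr[\mathcal B_S]\le C_qn^{O(q^2)}\Big(\frac{68e\kappa}\lambda\Big)^b\le C_qn^{O(q^2)}\Big(\frac{2^{18}\kappa}q\Big)^b.$$
Together with (8), this proves Theorem 2. ∎

## 4 Concluding remarks and comments

Fix a smooth function $\chi:[0,1]\to[-1,1]$ that equals $-1$ on $[0,\frac14]$ and $1$ on $[\frac34,1]$. In Sections 4.1 and 4.2 all radii are $3/8$, and $c_i=\frac12+wh_i$ with $|h_i|\le1$ and $0<w\le1/8$. Then $\chi(x(s)_i)=s_i$. The function $\Phi_0(x)=\sum_i(x_i-\frac12)^2$ satisfies
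$$\Phi_0(x(s))=\text{const}+\frac{3w}4\sum_ih_is_i.$$
Below, $\epsilon\le1/32$ is a sufficiently small absolute constant.

### 4.1 The exponent has the right order for listing

For $|a_{ij}|\le1$, consider the kernels
$$\psi_{ij}=(x_i-\tfrac12)^2+(x_j-\tfrac12)^2+\epsilon a_{ij}\chi(x_i)\chi(x_j).$$
They satisfy (U) with an absolute constant $K$. Given $\beta\ge1$, choose $w=4\epsilon n/(3\beta(n-1))$. On vertices, the statistic is then an increasing affine function of
$$\sum_ih_is_i+\frac\beta n\sum_{i<j}a_{ij}s_is_j. \tag{11}$$
With $h=0$ and $a_{ij}\in\{0,-1\}$ this is Max-Cut. So (1) is strongly NP-hard for admissible statistics in the worst case.

**Proposition 1.** *Let $\beta\ge2$ be a power of two, and let $n$ range over the multiples of $\beta^2$. There are admissible statistics with an absolute constant $K$, and data satisfying Assumption 1 with $L=O(\beta)$, for which the expected number of stable vertices is $\Omega(n^{\beta^2/4})$.*

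*Proof.* Let the $h_i$ be independent and uniform on $[-1,1]$, so that $L=1/(2w)=O(\beta)$. Put $k=\beta^2$ and split the indices into $k$ blocks of size $n'=n/k$. Let $\alpha(i)$ be the block of $i$.

Take $a_{ij}=H_{\alpha(i)\alpha(j)}$, where $H$ is the Sylvester–Hadamard matrix of order $k$. The matrix $A=H/\beta$ is symmetric and orthogonal with trace zero. So its fixed subspace has dimension $k/2$. Constants in the rest of the proof may depend on $k$.

Let $z\in\mathbb R^k$ be the vector of block means of $s$. Consider only those $z$ with
$$\|z\|_\infty\le1/4,\qquad\|Az-z\|_\infty\le(n')^{-1/2}. \tag{12}$$
By (11), for large $n$ the probability that $s$ is stable equals
$$\prod_i\frac{1+s_i(Az)_{\alpha(i)}-A_{\alpha(i)\alpha(i)}/n'}2\ \ge\ \Big(1-\frac2{n'}\Big)^n\prod_i\frac{1+s_i(Az)_{\alpha(i)}}2.$$
The factor $(1-2/n')^n$ is bounded away from zero.

Sum the last product over all $s$ with block means $z$. We obtain a product of $k$ binomial point probabilities, each taken within $\sqrt{n'}/2$ of the mean. By the local limit theorem this product is $\Omega(n^{-k/2})$.

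The possible vectors $z$ form a grid of spacing $2/n'$. Condition (12) holds in a neighborhood of width $\Omega(n^{-1/2})$ of a fixed ball in the fixed subspace of $A$. This neighborhood contains $\Omega(n^{k-k/4})$ grid points. The expected number of stable vertices is therefore $\Omega(n^{k/4})$. ∎

### 4.2 The derivative bounds alone are not enough

**Proposition 2.** *There is a distribution satisfying Assumption 1 with an absolute constant $L$ for which the following holds. Every deterministic algorithm that solves (1) from evaluations of $\Phi$, for all $\Phi$ satisfying (2) with $K=1$, needs at least $e^{n/8}$ evaluations when $\Phi=\Phi_0$, on every realization of the data.*

*Proof.* Let $\zeta:[-1,1]\to[0,1]$ be smooth, with $\zeta=0$ on $[-1,\frac12]$ and $\zeta(1)=1$. For $v\in\{\pm1\}^n$ put
$$\Phi_v(x)=\Phi_0(x)+\epsilon n\,\zeta\Big(\frac1n\sum_iv_i\chi(x_i)\Big).$$
For small $\epsilon$, all these functions satisfy (2) with $K=1$.

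Take independent uniform $h_i$ and $w=\epsilon/2$. Then $\Phi_0$ varies by at most $\frac34\epsilon n$ over the vertices, while $\Phi_v(x(v))=\Phi_0(x(v))+\epsilon n$. So every $\Phi_v$ has a larger maximum than $\Phi_0$.

By Hoeffding's inequality, for each point $x$ we have $\Phi_v(x)\ne\Phi_0(x)$ for at most a fraction $e^{-n/8}$ of the vectors $v$. After fewer than $e^{n/8}$ evaluations, some $\Phi_v$ is still indistinguishable from $\Phi_0$. ∎

### 4.3 What is not covered

The absolute constants in our proofs are very large. Corollary 1 is a statement about complexity, and we make no claim of practical efficiency. For the sample variance itself, [16] gives a much better running time and also allows unbounded centers and radii. Proposition 1 bounds the cost of listing the stable vertices; it does not show that the same exponent is needed to find the maximum alone.

Strong convexity in each observation serves two purposes. It puts the maximum at a vertex, and it turns the density of a center into a density of the corresponding slope. The unsmoothed Gini mean difference and the skewness do not satisfy (2), and our results say nothing about them.
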